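# The least dissipation of signalling in nerve fibers: a law for noisy cables with arbitrary active membranes

Claude

*Autonomous unpublished manuscript*

## Abstract

Thermal limits on nerve fibers are usually derived from one mechanism, the sodium action potential. This article determines the least dissipation over membrane mechanisms in the uniform resistive cable with Johnson noise. Each compartment may have unlimited memory and arbitrary Markov kinetics, with events at scheduled times or at bounded rates. Different compartments interact only through the axial current. In the limit of fine compartments, every bit delivered over a distance $L$ in a time $t$ dissipates at least $\frac12 k_BT\ln 2\cdot L^2/(Dt)$, where $D$ is the diffusion constant of the cable. A second bound makes the power grow as the $3/2$ power of the bit rate. For $L^2\ge Dt$ and a fixed bit error probability, these bounds are attained up to a constant factor, for every message length, by relays with ideal reversible logic and a common clock. Under these conditions the least power per unit length of a fiber with speed $v$ and bit rate $R$ is of order $k_BT\,(Rv/D+R^{3/2}/\sqrt D)$. Together with cooling by blood flow, this bounds fiber diameter independently of the ion channels. A cortical axon is estimated to dissipate about a million times more than the lower bound.

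## 1 Introduction

Nerve fibers release heat when they signal, and blood can remove only a limited amount of it. Karbowski (2009) balanced the power of the sodium pump against cerebral blood flow, and derived thermal limits on fiber diameter and conduction delay. These limits, like other energy budgets (Attwell and Laughlin, 2001; Crotty et al, 2006), give the price of the action potential. They do not say how much of that price is demanded by physics. Logic can in principle be performed without dissipation (Bennett, 1982), and so can communication in a suitable medium (Landauer, 1996). A fiber, however, is a resistive cable with thermal noise. Could better channels, pumps or codes make signalling in it arbitrarily cheap? If not, how does the least heat depend on speed, bit rate and diameter?

The closest earlier work is that of Bryant and Machta (2023). They computed the cost of a bit sent through passive media in linear response, and found that it grows exponentially beyond a characteristic distance. They left open both cylindrical fibers and regeneration by an excitable membrane.

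This article treats a uniform cable whose membrane may amplify, store and recode the signal at every point. Two lower bounds are proved in the limit of fine compartments, one for speed and one for rate. For signals faster than passive spread, an idealized relay scheme matches them up to a factor that depends only on the permitted error probability.

## 2 Methods

### 2.1 Cable with thermal noise.

Consider a bundle of $N$ identical parallel fibers of length $L$ and diameter $d$. With axial resistivity $R_i$ and membrane capacitance $C_m$ per unit area, voltage spreads with diffusion constant

$$D=\frac{d}{4R_iC_m}.$$

The bundle is divided into compartments $x=0,\dots,n$ with spacing $L/n$. A compartment is a whole cross-section, so its voltage $V_x$ lies in $\mathbb R^N$. Energy is measured in units of $k_BT$, voltage in units of its thermal standard deviation in one compartment, and time $s$ in units of $(L/n)^2/D$. Ohm's law with Johnson noise then reads

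$$dV_x=dJ_x-dJ_{x+1},\qquad dJ_x=(V_{x-1}-V_x)\,ds+\sqrt2\,dB_x\quad(1\le x\le n). \tag{1}$$

The first equation holds for $0\le x\le n$, with $J_0=J_{n+1}=0$. The $B_x$ are independent standard Brownian motions in $\mathbb R^N$. We call Eq. (1) the *passive evolution*. It preserves the standard Gaussian law.

A physical deadline $t$ becomes the dimensionless time $\tau$, where

$$\tau=\frac{n^2}{\Lambda},\qquad \Lambda=\frac{L^2}{Dt}. \tag{2}$$

Thus $\Lambda\ge1$ means that the signal must be at least as fast as passive spread.

### 2.2 Membrane mechanisms.

Each compartment has an internal state $Y_x$ in an arbitrary standard Borel space. A *membrane event* replaces $(V_x,Y_x)$ by a draw from a Markov kernel, using fresh randomness. The kernel may depend in any way on $x$, on time, and on $(V_x,Y_x)$.

Events occur at finitely many scheduled times. They may also occur spontaneously, at a bounded rate depending on the same variables. Neither the number of scheduled times nor the bound on the rate enters the results. Between events $Y$ is constant and $V$ follows Eq. (1). We assume $\mathbb E\sup_{s\le\tau}|V(s)|^2<\infty$.

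These rules, together with an initial law, are called a *design*. Events can represent channel gating, the passage of ions, pump cycles, interactions between fibers in one cross-section, or any local computation.

### 2.3 Dissipation.

Write $\|F\|^2=\mathbb E|F|^2$, and let $\partial_x$ be the gradient in $V_x$. Test fields $f(V,Y)\in\mathbb R^N$ are bounded and are smooth in $V$ with bounded derivatives. Put $A_xf=V_x\cdot f-\partial_x\cdot f$. The local mean current through link $x$ is the square-integrable function $j_x(V,Y)$ satisfying

$$\mathbb E[j_x\cdot f]=\mathbb E[(A_{x-1}-A_x)f] \tag{3}$$

for all test fields. For a smooth density $p$, it equals $V_{x-1}-V_x-(\partial_x-\partial_{x-1})\ln p$. The entropy produced in the axial resistances is given by the standard expression (Seifert, 2012)

$$\Sigma=\int_0^\tau\sum_{x=1}^n\sigma_x\,ds,\qquad \sigma_x=\|j_x\|^2, \tag{4}$$

with $\sigma_x=\infty$ if no such $j_x$ exists. If $V$ is a deterministic profile plus independent equilibrium noise, then $\Sigma$ is the Joule heat of that profile.

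The total entropy production also contains a membrane contribution, which is nonnegative by the second law. In periodic operation the heat per period is therefore at least $k_BT\,\Sigma$. The lower bounds below charge nothing for the membrane.

### 2.4 Delivered information.

The message $M$ takes finitely many values and is stored permanently in $Y_0$. Let

$$Z_x=(V_y,Y_y)_{y\ge x},\qquad I_x(s)=I(M;Z_x(s)),$$

where mutual information is measured in nats. Then $I_x$ is nonincreasing in $x$. The initial law is arbitrary, except that $M$ is independent of $Z_1(0)$. A design *delivers* $I$ nats if $I_n(\tau)\ge I$.

Suppose that $M$ consists of $k$ independent fair bits, and that each can be read from $Z_n(\tau)$ with error probability at most $\epsilon<1/2$. By Fano's inequality the design then delivers

$$I=k\,[\ln2+\epsilon\ln\epsilon+(1-\epsilon)\ln(1-\epsilon)]. \tag{5}$$

## 3 Results

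### 3.1 The least dissipation.

**Theorem 1.** *Fix $N\ge1$, $\Lambda>0$ and $I>0$. Every sequence of designs that deliver $I$ nats, with $n\to\infty$, satisfies*

$$\liminf_{n\to\infty}\Sigma\ \ge\ \max\left\{\frac12\,\Lambda I,\ \ \frac29\,I\left(\sqrt{\frac{\Lambda I}{N}}-2\right)\right\}. \tag{6}$$

**Theorem 2.** *For each $0<\epsilon<1/2$ there is a constant $C_\epsilon$ with the following property. Let $\Lambda\ge1$, and let $k$ and $N$ be positive integers. For all sufficiently large $n$, some design delivers $k$ bits, each with error probability at most $\epsilon$, and satisfies*

$$\Sigma\le\mathcal W\le C_\epsilon\,k\left(\Lambda+\sqrt{\Lambda k/N}\right).$$

*Here $\mathcal W$ is the total mean work done by the membranes. Apart from the message, the design starts in thermal equilibrium. Its events are scheduled, and consist of thermalizations and invertible volume-preserving maps.*

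For $\Lambda\ge1$ the first bound in Eq. (6) absorbs the term $-2$ in the second. Let $v=L/t$ be the speed and $R=k/(Nt)$ the bit rate per fiber. By Eq. (5), the two theorems give

$$\boxed{\ \text{least dissipation per bit}\ \asymp\ k_BT\,L\left(\frac vD+\sqrt{\frac RD}\right)\ } \tag{7}$$

for $L^2\ge Dt$, in the limit of fine compartments. The ratio of the two sides lies between positive constants depending only on $\epsilon$. Eq. (7) holds whether one counts the axial dissipation or the total dissipation. It says that a bit costs about $k_BT$ each time it travels the shorter of the lengths $D/v$ and $\sqrt{D/R}$.

Theorem 1 is proved in Secs. 3.2–3.4 and Theorem 2 in Secs. 3.5–3.7.

### 3.2 Information flow through a cross-section.

Define the orthogonal projection

$$\Pi_xF=\mathbb E[F\mid M,Z_x]-\mathbb E[F\mid Z_x].$$

It measures how a downstream observer's estimate of $F$ would change on learning the message.

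**Lemma 1.** *At any time strictly after the start of a passive evolution, and for $1\le x\le n$,*

$$\dot I_x=\mathbb E[j_x\cdot\Pi_xV_{x-1}]-\sum_{y\ge x}\|\Pi_xj_y\|^2\ \le\ \sqrt{\sigma_x}\,\|\Pi_xV_{x-1}\|. \tag{8}$$

*Proof.* Given the starting state, the voltages after a passive time $u>0$ are Gaussian with covariance $\mathrm{Id}-e^{2u\Delta}$, where $\Delta$ is the Laplacian of the path. The kernel of this covariance consists of profiles that are constant along the fibers. Hence all $j_y$ exist, by Gaussian integration by parts, and the covariance of $(V_x,\dots,V_n)$ is nondegenerate.

Let $p_1$ be the density of this vector given $(M,Y_x,\dots,Y_n)$, and let $p_0$ be its density given $(Y_x,\dots,Y_n)$. Both are Gaussian mixtures with finite second moments and with Fisher information locally bounded in time. By Eqs. (1) and (3), test functions $g$ satisfy

$$\frac d{ds}\mathbb Eg=\sum_y\mathbb E[j_y\cdot(\partial_y-\partial_{y-1})g].$$

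Thus $p_0$ and $p_1$ solve continuity equations with square-integrable velocities, and the chain rule for entropy applies to each (Ambrosio et al, 2008, Chap. 10). With $\psi=\ln(p_1/p_0)$ it gives

$$\dot I_x=\mathbb E[j_x\cdot\partial_x\psi]+\sum_{y>x}\mathbb E[j_y\cdot(\partial_y-\partial_{y-1})\psi].$$

Apply Eq. (3) to fields depending on $(M,Z_x)$, then to fields depending on $Z_x$, and subtract the resulting conditional expectations. This gives

$$\Pi_xj_x=\Pi_xV_{x-1}-\partial_x\psi,\qquad \Pi_xj_y=-(\partial_y-\partial_{y-1})\psi\quad(y>x).$$

Substitution proves Eq. (8). ∎

### 3.3 Two bounds on the informative part of the voltage.

Eq. (8) would allow cheap transmission if $\Pi_xV_{x-1}$ could be large while the currents stay small. We show that this is impossible. The first step says that small currents force nearly Gaussian voltages. It is proved in Appendix A.

**Lemma 2.** *Let $W$ and $\xi$ be square-integrable random vectors in $\mathbb R^N$ such that*

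$$\mathbb E[W\cdot f(W)-\operatorname{div}f(W)]=\mathbb E[\xi\cdot f(W)]$$

*for all test fields $f$. For every $\delta\ge0$, one can couple $W$ with a standard Gaussian vector $G$ so that*

$$\|(|W-G|-\delta)_+\|\le\|(|\xi|-\delta)_+\|.$$

Fix an integer $m$ with $1\le m<n/2$. For $m<x\le n-m$ put

$$e_x=\sum_{i=1}^m\frac{m+1-i}{m}\left(2\sqrt{\sigma_{x-i}}+\sqrt{\sigma_{x+i-1}}\right).$$

**Lemma 3.** *Suppose that $V$ is square-integrable and all $\sigma_y$ are finite. For every $\delta>0$,*

$$\|\Pi_xV_{x-1}\|\le\sqrt{2N/m}+e_x, \tag{9}$$

$$\|\Pi_xV_{x-1}\|\le(1+\delta)\sqrt{2(I_{x-1}-I_x)}+\frac N{m\delta}+e_x. \tag{10}$$

*Proof.* Let $\bar V_-$ and $\bar A_-$ be the averages of $V_y$ and $A_y$ over $x-m-1\le y\le x-2$. Let $\bar V_+$ and $\bar A_+$ be their averages over $x\le y\le x+m-1$. Summing Eq. (3) over consecutive links gives

$$\mathbb E[(\bar A_--A_{x-1})f]=\mathbb E[\alpha\cdot f],\qquad \mathbb E[(A_{x-1}-\bar A_+)f]=\mathbb E[\beta\cdot f], \tag{11}$$

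where

$$\alpha=\sum_{i=1}^m\frac{m+1-i}m\,j_{x-i},\qquad \beta=\sum_{i=1}^m\frac{m+1-i}m\,j_{x+i-1}.$$

In particular $2\|\alpha\|+\|\beta\|\le e_x$.

Put $X=\bar V_--\bar V_+$. For a field $f(X)$ we have $(\bar A_--\bar A_+)f=X\cdot f-(2/m)\operatorname{div}f$. So Lemma 2 applies to $\sqrt{m/2}\,X$, with $\xi=\sqrt{m/2}\,(\alpha+\beta)$. With threshold zero it gives a standard Gaussian $G$ such that $\|X-\sqrt{2/m}\,G\|\le\|\alpha+\beta\|$. Therefore

$$\|X-\alpha-\sqrt{2/m}\,G\|\le e_x. \tag{12}$$

Next put $W=V_{x-1}-\bar V_+$. If $f$ depends only on $(M,Z_x,V_{x-1})$, then $\bar A_-f=\bar V_-\cdot f$. The first identity in Eq. (11) becomes

$$\mathbb E[W\cdot f-\partial_{x-1}\cdot f]=\mathbb E[(X-\alpha)\cdot f]. \tag{13}$$

Take $f=f(M,Z_x)$. Since $\bar V_+$ is a function of $Z_x$, we obtain

$$\Pi_xV_{x-1}=\Pi_xW=\Pi_x(X-\alpha).$$

Together with Eq. (12), this proves Eq. (9).

Eq. (13) also shows that, conditionally on $Z_x$, the pair $(W,X-\alpha)$ satisfies the hypothesis of Lemma 2. Choose an optimal coupling for the cost $(|w-g|-\delta)_+^2$, measurably in $Z_x$ (Villani, 2009, Cor. 5.22). Use it to draw $G'$ from $(W,Z_x)$ with fresh randomness. Then $G'$ is standard Gaussian given $Z_x$.

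Let $W'$ be the projection of $W-G'$ on the ball of radius $\delta$, and write $W=G'+W'+W''$. By Lemma 2, Eq. (12), and the inequality $(z-\delta)_+\le z^2/(4\delta)$,

$$\|W''\|\le\|(|X-\alpha|-\delta)_+\|\le\frac{\sqrt{N(N+2)}}{2m\delta}+e_x\le\frac N{m\delta}+e_x.$$

By data processing and the chain rule,

$$I(M;G',W'\mid Z_x)\le I(M;V_{x-1}\mid Z_x)\le I_{x-1}-I_x.$$

A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ with respect to the standard Gaussian. Hence $\|\Pi_xG'\|^2\le2(I_{x-1}-I_x)$. Since $|W'|\le\delta$, Pinsker's inequality gives $\|\Pi_xW'\|^2\le2\delta^2(I_{x-1}-I_x)$. Adding the three estimates proves Eq. (10). ∎

### 3.4 The cost of speed and the cost of rate.

For the passive evolution, Lemmas 1 and 3 give

$$\dot I_x\le\sqrt{\sigma_x}\left[\min\left\{\sqrt{\frac{2N}m},\ (1+\delta)\sqrt{2(I_{x-1}-I_x)}+\frac N{m\delta}\right\}+e_x\right]. \tag{14}$$

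Appendix B shows that Eq. (14) holds at almost every time in any design with $\Sigma<\infty$. It also shows that $I_x(s)-\kappa s$ is nonincreasing for some finite $\kappa\ge0$.

*Proof of Theorem 1.* The function $\min\{I_x,I\}$ goes from $0$ to $I$, and it too becomes nonincreasing after subtracting $\kappa s$. Its increment is therefore at most the integral of its derivative:

$$I\le\int_0^\tau\mathbf 1_{\{I_x<I\}}\,\dot I_x\,ds.$$

Insert Eq. (14) and sum over $m<x\le n-m$. The weights in $e_x$ add up to $\frac32(m+1)$. By the Cauchy–Schwarz inequality, the terms containing $e_x$ contribute at most $\frac32(m+1)\Sigma$.

Using the first entry of the minimum for all $x$, we find

$$(n-2m)I\le\sqrt{\frac{2N(n-2m)\tau\Sigma}{m}}+\frac32(m+1)\Sigma. \tag{15}$$

For a second estimate, note that at each time the indices with $I_x<I$ form an interval. Use the first entry of the minimum at its left end and the second entry elsewhere. The differences $I_{x-1}-I_x$ that then occur add up to at most $I$. Hence

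$$(n-2m)I\le\left[(1+\delta)\sqrt{2I}+\sqrt{\frac{2N}m}+\frac{N\sqrt n}{m\delta}\right]\sqrt{\tau\Sigma}+\frac32(m+1)\Sigma. \tag{16}$$

Both inequalities hold at every finite $n$.

Pass to a subsequence on which $\Sigma$ tends to its lower limit $\Sigma_*$, which we may assume finite. In Eq. (16) take $m=\lfloor n^{3/4}\rfloor$ and $\delta=n^{-1/8}$, and divide by $n$. By Eq. (2) the limit is $I\le\sqrt{2I\Sigma_*/\Lambda}$. This is the first bound in Eq. (6).

Now put $\theta=\sqrt{N/(\Lambda I)}$. The second bound is trivial unless $\theta<1/2$. In that case take $m=\lfloor\theta n\rfloor$ in Eq. (15). The limit is

$$1\le\sqrt{2z}+\tfrac32z,\qquad z=\frac{\theta\,\Sigma_*}{(1-2\theta)I}.$$

Thus $z\ge2/9$, which is the second bound. ∎

### 3.5 Pulses between relays.

We turn to the construction, first in a single fiber. Certain compartments serve as *relays*, and the stretch between consecutive relays is a *hop*. The next lemma is proved in Appendix C.

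**Lemma 4.** *There are absolute constants $K$, $\ell_0$ and $C$ with the following property. Let all hops have lengths between $\ell$ and $2\ell$, for an integer $\ell\ge\ell_0$, and let $0<p\le1/2$. In a round of duration $K\ell^2$, every relay can send one binary symbol to the next.*

*(i) The symbol 0 costs no work, and the symbol 1 costs mean work at most $C\ln(1/p)$.*

*(ii) A symbol arrives correctly unless its hop has a fault in that round. Faults have probability at most $p$, and are independent of each other and of earlier rounds.*

*(iii) Consider any fixed schedule of rounds, possibly with different relays and different $\ell$ and $p$. If each symbol is a function of what its relay has received earlier, or of $M$ at the sender, then $\Sigma\le\mathcal W$.*

Simply repeating pulses along $h$ hops would require $p$ of order $1/h$, and would lose a factor $\ln h$ in work. The next two subsections remove this factor. In them, $C$ denotes constants depending only on $\epsilon$.

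### 3.6 Long messages.

The following lemma uses the iterated codes of Elias (1954), relayed in the manner of Ling and Scarlett (2022).

**Lemma 5.** *If $h\le2k$, then $k$ bits can cross $h$ hops in at most $Ck$ rounds, with mean work at most $Ckh$. The probability of any error is at most $\epsilon(2k)^{-5}$.*

*Proof.* Let $r_\nu=2^{\nu+3}-1$. The Hamming code of length $r_\nu$ has $\nu+3$ check symbols and corrects one error. A word of level 0 is one bit. A word of level $\nu+1$ is a string of $r_\nu$ words of level $\nu$ that forms a Hamming codeword in each coordinate. The product code of level $\nu$ has length $b_\nu=r_0\cdots r_{\nu-1}$, and its rate is at least

$$\prod_{i\ge0}\left(1-\frac{i+3}{r_i}\right)>0.$$

A stage of level 0 is one hop. A stage of level $\nu+1$ consists of $2r_\nu$ consecutive stages of level $\nu$, through which the constituent words pass one behind another. Its last relay waits for the whole word, applies Hamming correction in each coordinate, and sends the result on. A stage of level $\nu$ has $2^\nu b_\nu$ hops.

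Call a passage of a word through a stage of level 0 *bad* if it meets a fault. Call a passage of level $\nu+1$ bad if at least two of its $2r_\nu^2$ constituent passages are bad. By induction, a passage that is not bad reproduces a codeword exactly. Distinct constituent passages depend on disjoint sets of faults. So there are bounds $p_\nu$ on the probability of a bad passage that satisfy

$$p_{\nu+1}\le(2r_\nu^2p_\nu)^2\le2^{4\nu+14}p_\nu^2.$$

The quantity $2^{4\nu+18}p_\nu$ is thus at most the square of its previous value. Choosing $p_0=2^{-18}\epsilon$ gives $p_\nu\le\epsilon^{2^\nu}$.

Use the least level $\nu$ with $2^\nu\ge1+7\log_2(2k)$. Then $p_\nu\le\epsilon(2k)^{-7}$ and $b_\nu\le2^{\nu(\nu+5)/2}\le Ck$. The message fits into at most $k$ words, of total length at most $Ck$. These pass through at most $2k$ stages of this level. The receiver simulates any missing hops of the last stage internally. A union bound gives the stated error probability.

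Waiting at the ends of stages takes at most $\sum_{i\ge1}b_i\,h/(2^ib_i)=h$ rounds. Each relay sends at most $Ck$ symbols, each of bounded cost. This proves the bounds on time and work. ∎

### 3.7 Short messages: slow checks and rare corrections.

A short message has too few bits to share the cost of a long code. Here we use the freedom to change the hop length. Long hops are slow but cheap per unit distance, and many can run in parallel to check a transmission. Short hops are fast and expensive, but they cost nothing when there is no error to report.

**Lemma 6.** *For all positive integers $k$ and $h_0$ there is an integer $h\in[h_0,2h_0]$ with the following property. For large $n$, one fiber can carry $k$ bits from end to end in time at most $C(h+k)(n/h)^2$, with mean work at most $Ckh$ and error probability at most $\epsilon$.*

*Proof.* Call $\lambda=n/h$ the standard hop length. All relay positions below are rounded down to integers. For large $n$, Lemma 4 applies with $\ell$ the integer part of the spacing in use. If $h_0\le2k$, take $h=h_0$ and use Lemma 5.

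Otherwise, let $H_0=2k$ and $H_{\nu+1}=H_\nu^4$. A span of level $\nu$ has length $H_\nu\lambda$. We construct a procedure with a fixed schedule that carries any $k$-bit word across such a span with

$$\text{error}\le\epsilon H_\nu^{-5},\qquad \text{time}\le t_\nu H_\nu\lambda^2,\qquad \text{mean work}\le w_\nu kH_\nu.$$

Lemma 5 provides level 0, with $t_0,w_0\le C$.

Write $H=H_\nu$. A span of level $\nu+1$ consists of $H^3$ spans of level $\nu$, whose ends we call stations. The procedure has three steps.

1. *Forward.* Run the level $\nu$ procedure on these spans in turn. Station $i$ now holds a word $u_i$, where $u_0$ is the input.
2. *Check.* All stations send their words to the next station in parallel, each over a single hop of length $H\lambda$. Station $i$ computes the difference $u_{i-1}\oplus u_i$, where $\oplus$ is addition modulo 2.
3. *Correct.* Use relays with spacing $\lambda/H$. Start the zero word at the left end, with its $k$ symbols one behind another. Each relay repeats a symbol in the next round, and each station adds its difference to the passing word. The last station also adds its own word, and outputs the result.

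If steps 2 and 3 have no fault, the differences telescope and the output is $u_0$, whatever happened in step 1. These two steps involve $kH^3+kH^5\le H^7$ symbols. Run them with $p=\epsilon H^{-27}$. The error probability is then at most $\epsilon H^{-20}=\epsilon H_{\nu+1}^{-5}$, and a symbol 1 costs at most $C\ln H$.

Step 2 takes time at most $Kk(H\lambda)^2$, and step 3 at most $K(H^5+k)(\lambda/H)^2$. Together they take at most $3KH^3\lambda^2$.

Step 2 costs at most $CkH^3\ln H$. Step 3 sends only zeros unless step 1 made an error or a fault occurs in step 2 or 3. This exception has probability at most $\epsilon H^{-2}+\epsilon H^{-20}\le H^{-2}$. So step 3 also has mean cost at most $CkH^3\ln H$. We may therefore take

$$t_{\nu+1}=t_\nu+\frac{3K}{H_\nu},\qquad w_{\nu+1}=w_\nu+\frac{C\ln H_\nu}{H_\nu}.$$

Both sequences are bounded, uniformly in $k$.

Finally choose $\nu$ with $H_\nu\le h_0<H_{\nu+1}$, and round $h_0$ up to a multiple $h$ of $H_\nu$. Cross the fiber by at most $H_\nu^3$ spans of level $\nu$ in turn. The total error probability is at most $\epsilon H_\nu^{-2}$. ∎

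*Proof of Theorem 2.* Take $h_0=\lceil C'(\Lambda+\sqrt{\Lambda k})\rceil$ in Lemma 6. If $C'$ is large enough, the time is at most $n^2/\Lambda=\tau$. Thus one fiber suffices with

$$\mathcal W\le Ck(\Lambda+\sqrt{\Lambda k}).$$

This proves the theorem for $k\le\Lambda$.

For $k>\Lambda$, use $N'=\min\{N,\lfloor k/\Lambda\rfloor\}$ fibers and leave the others in equilibrium. After padding the message, each used fiber carries $k'=\lceil k/N'\rceil$ bits, where $\Lambda\le k'\le2k/N'$. The total work is at most

$$CN'k'\sqrt{\Lambda k'}\le Ck\sqrt{\Lambda k/N'}.$$

Since $1/N'\le1/N+2\Lambda/k$, the theorem follows. ∎

### 3.8 Thermal bounds on fiber diameter, speed and length.

Suppose that the bundle operates periodically and delivers a fresh message in each period $t=L/v$. Let $R$ now denote the Shannon information delivered per fiber, in bits per second, so that $I=NRt\ln2$. In the limit of fine compartments, Theorem 1 bounds the heat $P$ released per unit time and fiber length:

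$$P\ge k_BT\,R\ln2\cdot\max\left\{\frac v{2D},\ \frac29\left(\sqrt{\frac{R\ln2}D}-\frac2L\right)\right\}. \tag{17}$$

We adopt the deep-brain heat balance of Karbowski (2009), for uniform tissue. Blood then removes at most $q=\rho_{bl}c_{bl}\,\mathrm{CBF}\,\Delta T_{max}$ per unit volume and time. Here $\rho_{bl}c_{bl}$ is its heat capacity per unit volume, CBF is the perfusion rate, and $\Delta T_{max}$ is the tolerated warming. If fibers fill a fraction $1-\phi$ of the tissue, then $4(1-\phi)P/(\pi d^2)\le q$. The first term of Eq. (17) gives

$$d^3\ \ge\ \frac{8\ln2}{\pi}\,\frac{(1-\phi)\,k_BT\,R_iC_m\,R\,v}{q}. \tag{18}$$

In the limit of long fibers, the second gives

$$d^{5/2}\ \ge\ \frac{16}{9\pi}\,\frac{(1-\phi)\,k_BT\,\sqrt{R_iC_m}\,(R\ln2)^{3/2}}{q}. \tag{19}$$

Since $v=L/t$, Eq. (18) also bounds the length of a tract with a given caliber, bit rate and delay. In this sense there is a thermal limit on brain size that no membrane mechanism can remove, although it lies far above mammalian sizes.

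For illustration, take $T=310$ K, $R_i=100\ \Omega$ cm and $C_m=1\ \mu$F/cm². The human values of Karbowski (2009) give $\phi=1/3$ and $q\approx0.18$ W/cm³. For $R=100$ bits/s and $v=1$ m/s, Eq. (18) gives a least diameter of about 3 nm, which is below the thickness of a membrane.

At the same speed, an axon with $d=0.3\ \mu$m must dissipate at least about $460\,k_BT$ per bit per centimeter. Karbowski's sodium influx corresponds to about $2\cdot10^9\,k_BT$ per spike per centimeter. At a few bits per spike, the ratio is of order $10^6$.

## 4 Discussion

In a resistive cable, no choice of membrane kinetics makes fast signalling free. The unavoidable cost depends on diameter quite differently from the sodium cost. The energy of an action potential per unit length grows in proportion to $d$. The least energy per bit falls as $d^{-1}$ when speed is limiting, and as $d^{-1/2}$ when rate is limiting. The corresponding heat densities scale as $d^{-3}$ and $d^{-5/2}$, compared with $d^{-1}$ in Karbowski (2009). The two regimes meet at $R\approx v^2/D$, about $10^5$ s$^{-1}$ for the axon above. Such an axon is therefore in the regime limited by speed.

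The large gap to real axons reflects the size of the spike. In that axon the length $D/v$ is $7.5\ \mu$m, and the thermal voltage on this length is about 0.25 mV. Spikes are several hundred times larger, and energy is quadratic in voltage. The reasons for their size must be sought in the available molecules, for instance in channel noise (Faisal et al, 2005), since Johnson noise does not require it.

Several earlier results are related.

- Manwani and Koch (1999) computed information rates in linear noisy cables. The use of repeaters to make cable delay linear in length is classical (Bakoglu and Meindl, 1985).
- Grover (2015) postulated an energy proportional to bits times distance and studied its consequences for decoding. For resistive cables, Eq. (7) derives such a law and determines the order of its coefficient.
- Lahiri et al (2016), Tasnim et al (2023) and Freitas et al (2026) relate dissipation to the performance of Markov communication channels. Their bounds do not address regeneration along a fiber.
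- The first bound in Eq. (6) has the same form as the least dissipation for dragging a Brownian particle (Aurell et al, 2012). Here no particle has to make the journey.

The proofs also use known ideas. Lemma 1 is an information flow identity in the sense of Allahverdyan et al (2009) and Horowitz and Esposito (2014). Bounds on such flows by partial entropy production appear in Otsubo et al (2020). Lemma 2 adapts the interpolation of Otto and Villani (2000), and the main term of Eq. (10) is a spatial analogue of the formula of Duncan (1970). Reliable relaying at constant speed goes back to Rajagopalan and Schulman (1994), and hierarchical error correction was used by Gács (1986). The main new steps are Lemma 3, which controls the signal for every membrane through the axial currents alone, and the checking scheme of Lemma 6.

The results have limits. The constants in Eq. (6) are not claimed to be optimal, and $C_\epsilon$ is large. No matching construction is given for $L^2<Dt$. The relays of Theorem 2 use an ideal clock and reversible logic, and are not a proposal for real neurons. The model omits inductance, taper, branching and chemical transport along the fiber. Membrane currents written as differential equations are covered only through time stepping or discrete ionic events.

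## Appendix A: Coupling with a Gaussian vector.

We prove Lemma 2. Let $G_0$ be standard Gaussian and independent of $(W,\xi)$. Put $W_\rho=\rho W+\sqrt{1-\rho^2}\,G_0$ for $0\le\rho\le1$. For smooth compactly supported $g$, the hypothesis and Gaussian integration by parts give

$$\frac d{d\rho}\mathbb Eg(W_\rho)=\mathbb E\left[\left(W-\frac{\rho\,G_0}{\sqrt{1-\rho^2}}\right)\cdot\nabla g(W_\rho)\right]=\mathbb E[\xi\cdot\nabla g(W_\rho)].$$

The two terms $\rho\,\mathbb E\nabla^2g(W_\rho)$ have cancelled. So the laws of $W_\rho$ solve the continuity equation with velocity $b_\rho(w)=\mathbb E[\xi\mid W_\rho=w]$.

The superposition principle states that a weakly continuous solution with square-integrable velocity is the family of marginals of a random integral curve (Ambrosio et al, 2008, Thm. 8.2.1). Let $w_\rho$ be such a curve. Then $w_0$ is standard Gaussian, $w_1$ has the law of $W$, and

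$$w_1-w_0=\int_0^1b_\rho(w_\rho)\,d\rho.$$

The function $\Phi(z)=(|z|-\delta)_+^2$ is convex. Two applications of Jensen's inequality give

$$\mathbb E\Phi(w_1-w_0)\le\int_0^1\mathbb E\Phi(b_\rho(W_\rho))\,d\rho\le\mathbb E\Phi(\xi).\qquad ∎$$

## Appendix B: From the passive cable to an arbitrary membrane.

**A bound on increments.** For $x\ge1$ and $s<s'$ we first show that

$$I_x(s')-I_x(s)\le\frac14\int_s^{s'}\mathbb E|V_{x-1}(u)|^2\,du. \tag{20}$$

Let $\Omega$ collect the randomness used after time $s$ by the membranes $y\ge x$ and the links $y>x$. It is independent of the state at time $s$ and of $B_x$. The variable $Z_x(s')$ is a function of $Z_x(s)$, of $\Omega$, and of the path

$$\omega(u)=B_x(u)-B_x(s)+\frac1{\sqrt2}\int_s^uV_{x-1},\qquad s\le u\le s'.$$

Given $(M,Z_x(s),\Omega)$, this path is a Brownian motion with an adapted drift. Its relative entropy with respect to Wiener measure is at most half the expected integral of the squared drift (Lehec, 2013). Hence the right side of Eq. (20) bounds $I(M;\omega\mid Z_x(s),\Omega)$. The chain rule and data processing prove Eq. (20). In particular, $I_x(s)-\kappa s$ is nonincreasing for some $\kappa$, and $I_x$ is differentiable almost everywhere.

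**Passive continuation.** Fix an unscheduled time $s$ at which $I_x$ is differentiable and all $\sigma_y$ are finite. Let a superscript $0$ denote the passive evolution started from the law at time $s$, and let $u\downarrow0$ be the elapsed time. Eq. (20) and the lower semicontinuity of mutual information give $I_y^0(u)\to I_y(s)$ for $y\ge1$.

For a real vector $a$ write $A_a=\sum_ya_yA_y$. The passive semigroup $P_u$ satisfies

$$P_uA_a=A_{e^{u\Delta}a}P_u.$$

This is the adjoint, for the Gaussian measure, of the rule for differentiating $P_uf$. The matrix $e^{u\Delta}$ preserves vectors with zero sum. By Eq. (3), $j_y^0(u)$ is therefore a conditional expectation of $\sum_zQ_{yz}(u)j_z(s)$, for a deterministic matrix $Q(u)$ tending to the identity. It follows that $\limsup\sigma_y^0(u)\le\sigma_y(s)$.

Let $\mathcal R$ be the right side of Eq. (14) at time $s$. Integrating Eq. (14) along the passive evolution now gives

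$$I_x^0(u)-I_x(s)\le u\mathcal R+o(u).$$

**Spontaneous events.** Because their rates are bounded, these events can be generated by Poisson clocks of constant rate, with some rings having no effect. Let $E$ be the event that no clock rings in $(s,s+u]$. It is independent of $M$, so conditioning on its indicator cannot decrease $I(M;Z_x(s+u))$.

For small $u$, the evolution on $E$ is passive. On its complement, use Eq. (20) conditionally on the clocks. This gives

$$I_x(s+u)-I_x(s)\le\Pr(E)\,[I_x^0(u)-I_x(s)]+\frac u4\,\mathbb E\left[\mathbf 1_{E^c}\sup|V|^2\right].$$

The last term is $o(u)$. Dividing by $u$ proves Eq. (14). ∎

## Appendix C: Construction of the pulses.

We prove Lemma 4. Each relay holds finitely many registers $U\in\mathbb R$ with energy $U^2/2$. Initially all registers and voltages are independent standard Gaussians, independent of $M$. Used registers are kept unchanged, and serve as the relay's memory.

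**One round.** Let the relays be $x_0<x_1<\cdots$. A round has $K\ge3$ phases of duration $\ell^2$. In each phase, the hops $(x_i,x_{i+1})$ with $i$ in one residue class modulo $K$ are used. A phase begins by thermalizing all voltages to fresh standard Gaussians, as a strong passive shunt would do.

At each of the $\ell^2$ integer times of the phase, both relays of a used hop take an unused register $U$. The transmitter shifts its register by $a\chi_i/\ell$, where $\chi_i\in\{0,1\}$ is its symbol and $a>0$ is an amplitude. Both relays then apply the rotation

$$(V,U)\mapsto(V\cos\vartheta+U\sin\vartheta,\ U\cos\vartheta-V\sin\vartheta),\qquad \sin\vartheta=\sqrt{\eta/\ell},$$

where $\vartheta$ is acute and $\eta$ is a small constant. The receiver's statistic $S_i$ is $-1/\ell$ times the sum of its $\ell^2$ rotated registers.

Without the shifts, every step is linear and preserves the joint standard Gaussian law of the voltages and of this phase's registers. Hence

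$$S_i=a\sum_{i'}g_{ii'}\chi_{i'}+\zeta_i,\qquad g_{ii'}=\frac\eta{\ell^3}\sum_{1\le s'<s\le\ell^2}\tilde\pi_{s-s'}(x_{i'},x_{i+1})\ge0.$$

Here $i'$ runs over the used hops. The $\zeta_i$ are independent standard Gaussians, independent of earlier phases. The kernel $\tilde\pi$ belongs to the random walk with generator $\Delta$, killed with probability $1-\cos\vartheta\le\eta/\ell$ whenever it is at a used relay at an intermediate integer time.

**Signal and interference.** For large $\ell\le n$, the kernel $\pi$ of the walk without killing satisfies

$$\pi_s(x,y)\ge\frac{c_1}\ell\quad\left(|x-y|\le2\ell,\ \ \tfrac12\ell^2\le s\le\ell^2\right),\qquad \sum_{s=1}^{\ell^2}\pi_s(x,y)\le C_1\ell\,e^{-|x-y|/\ell}.$$

On $\mathbb Z$, the first estimate is the local central limit theorem. The second follows by multiplying the exponential bound on reaching $y$ by the $O(\ell)$ bound on the expected number of later visits. The method of images transfers both to the path.

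A union bound over the place and time of killing gives

$$\sum_{s=1}^{\ell^2}(\pi_s-\tilde\pi_s)(x,y)\le\frac\eta\ell\sum_{\text{relays }z}C_1^2\ell^2e^{-|x-z|/\ell}\le C\eta\ell.$$

Fix $\eta$ so small that $g_{ii}\ge g$ for an absolute constant $g>0$. The interference satisfies $\sum_{i'\ne i}g_{ii'}\le Ce^{-K}$. Fix $K$ so that this is at most $g/2$.

The receiver reads 1 when $S_i>3ag/4$. It is correct unless $|\zeta_i|\ge ag/4$, which we call a fault. A fault has probability at most $2e^{-a^2g^2/32}$. This is at most $p$ for a suitable $a$ with $a^2\le C\ln(1/p)$, which proves (ii).

**Work and dissipation.** Rotations conserve energy and volume, and thermalization uses no work. A shift by an amount $u$ depending on other registers, or on $M$, is invertible and preserves volume. The shifted register is centered and independent of $u$, so the mean work is $\mathbb Eu^2/2$. A symbol 1 therefore costs $a^2/2$, and a symbol 0 costs nothing. This proves (i).

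Let $F$ be the relative entropy of all voltages and registers, given $M$, with respect to the standard Gaussian law, averaged over $M$. It starts at zero and is nonnegative. A shift raises it by exactly the mean work. Rotations and thermalizations do not raise it, and the passive evolution lowers it at the rate $\sum_x\sigma_x$. Hence $\Sigma\le\mathcal W$, which proves (iii). ∎

After a transmission, all voltages and registers can be thermalized without further work. Thus $\mathcal W$ also pays for clearing the relays. Copying the output to a blank record and later erasing it costs at most $k\ln2$ more, which changes only $C_\epsilon$.
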